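# Time-Driven versus Sales-Driven Pricing for a New Product

Claude

*Autonomous unpublished manuscript*

A firm that launches a new product can tie its prices to the date or to the number of units sold. In the deterministic Bass model the two are equivalent. In the Markovian Bass model of Zhang, Ahn and Uichanco (2022), the optimal price depends on both. We ask how much revenue is lost by dropping either state variable, and we find the worst case over all regular demand curves and all selling horizons. Let $p$, $q$ and $m$ be the innovation rate, the imitation rate and the market size. The best price *calendar*, which never observes sales, earns at least $mp/(mp+q)$ of the optimal revenue. This fraction is best possible for every value of $mp/q$. Moreover, a calendar computed without knowing $m$ loses at most the revenue from $q/p$ potential customers. The best price *ladder*, which never observes time, can lose far more. For fixed $q>p$, its worst-case relative loss is asymptotic to $\big(\tfrac{3q\ln m}{2(p+q)m}\big)^{2/5}$.

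Key words: Bass adoption model, Dynamic pricing, Open-loop policies, Adaptivity gap

## 1. Introduction

Launch prices are often set in one of two forms. An introductory offer may expire on a stated date. Alternatively, as with early-bird tiers on crowdfunding platforms, it may expire after a stated number of buyers. Both forms can be written down before the launch.

Classical adoption models cannot say which form is better. When sales follow a deterministic curve, the date determines the sales count and the count determines the date. The forms separate in the Markovian Bass model of Zhang et al. (2022), where adoptions occur at random times. Those authors observe that their optimal policy needs both state variables. They trigger limited price changes by sales counts, and they mention time triggers as an alternative without comparing revenues.

In this paper, we ask what each state variable is worth. To isolate this question from learning, we take the adoption rates and the price response as known. Our contributions are as follows.

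- *Value of sales information.* For every regular demand curve, horizon and market size, a price path fixed in advance earns at least $mp/(mp+q)$ of the optimal revenue. We show that this guarantee is tight. We also show that adding $\lceil q/p\rceil$ potential customers is worth at least as much as the ability to react to sales.
- *Value of time information.* For fixed $q>p$, we find the worst-case loss from letting price depend only on cumulative sales, including its leading constant. It equals the revenue from order $m^{3/5}(\ln m)^{2/5}$ potential customers.
- *Dispersion of adoptions.* We bound the distance between the Markovian process and the Bass curve by a quantity that does not depend on the horizon or on the price path, except through the level of adoption.

### 1.1. Review of related literature

**1.1.1. Pricing under adoption models.** Optimal prices for the model of Bass (1969) were derived by Robinson and Lakhani (1975), Dolan and Jeuland (1981) and Kalish (1983). Bouhmady et al. (2026) use the constancy of the Hamiltonian to write the optimal price as a unimodal function of cumulative sales, and we use the same device. Raman and Chatterjee (1995) study pricing under Brownian noise.

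For the Markovian model, Zhang et al. (2022) and Agrawal et al. (2021) study learning. The second paper disputes the logarithmic regret bound of the first, and we use neither paper's learning results. Closest to our work, Agrawal et al. (2021) show for exponential price response that the deterministic optimum exceeds the stochastic optimum by at most $\tilde{\mathcal O}(\sqrt m)$. We replace this gap by a constant, for every regular price response and with a policy that uses no data.

**1.1.2. Simple pricing policies.** With limited inventory, open-loop prices have a relative loss of order $m^{-1/2}$ when $m$ is the problem scale (Gallego and van Ryzin 1994). Ma et al. (2021) give guarantees for static calendars, and we borrow their term. Ahn et al. (2025) obtain the rate $m^{-1/2}$ for certainty-equivalent policies when demand depends on past sales and inventory. Our relative loss for calendars is of order $1/m$. The idea of measuring a sophisticated policy in additional customers is due to Bulow and Klemperer (1996). We know of no earlier worst-case analysis of sales-dependent prices in the Markovian Bass model.

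**1.1.3. Deterministic approximations.** Niu (2002) and Fibich et al. (2023, 2024) prove convergence of stochastic Bass models to the Bass curve, with rates and monotonicity in the latter two papers. For one fixed smooth instance, general expansions (Fleming 1971, Gast 2017) suggest that open-loop control has bounded loss. Our bound is explicit, holds for all demand curves and horizons at once, and cannot be improved.

### 1.2. Preliminaries

We write $y^+=\max\{y,0\}$, and $|J|$ for the length of an interval $J$. The variables $E_0,E_1,\dots$ are independent exponentials with mean one. The notation $o(\cdot)$ refers to $m\to\infty$.

## 2. The model

### 2.1. The stochastic demand model

Let $p,q>0$ and let $m$ be a positive integer. Cumulative adoptions $D_t$ start from $D_0=0$. When $D_t=j$ and the price is $r$, the next adoption occurs at rate $\xi(j)x(r)$. Here $x$ is the marketing effort function, and
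$$\xi(j):=(m-j)\Big(p+\frac{qj}{m}\Big)=\frac qm(m-j)(a+j),\qquad a:=\frac{mp}{q}.\tag{2.1}$$
We use (2.1) for real arguments as well. It is convenient to treat the effort $u=x(r)$ as the decision.

**Assumption 1.** *The available prices generate every effort in an interval $(0,\bar u]$ with $\bar u<\infty$, and the seller may suspend sales by choosing $u=0$. Let $r(u)$ be the price that generates $u$. The function $\phi(u):=u\,r(u)$, with $\phi(0):=0$, is continuous and concave on $[0,\bar u]$, and $\phi^\#:=\max\phi>0$.*

This is the usual regularity condition of Gallego and van Ryzin (1994). It covers linear and exponential price response. The price floor $r(\bar u)$ may be negative, and none of our guarantees depends on it.

### 2.2. Seller's pricing problem

A non-anticipating policy $\pi$ with efforts $u_t$ earns, over the horizon $[0,T]$,
$$R(\pi)=\mathbb E\int_0^T\xi(D_t)\,\phi(u_t)\,dt .$$
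Let $R^*$ be the supremum over all such policies. We compare it with two restricted classes.

- A *calendar* is a policy whose effort is a deterministic function of $t$.
- A *ladder* is a policy whose effort is a deterministic function of the number of past sales.

Let $R^{\mathsf C}$ and $R^{\mathsf L}$ be the suprema over calendars and over ladders. Neither class limits the number of price changes.

## 3. The deterministic benchmark

Let $V$ be the maximum of $\int_0^T\xi(n_t)\phi(u_t)\,dt$ subject to $\dot n_t=\xi(n_t)u_t$ and $n_0=0$. Define
$$H(v):=\max_{0\le u\le\bar u}\{\phi(u)+vu\}\ge0.$$
The following lemma is what Filippov's existence theorem and Pontryagin's maximum principle give for this autonomous problem with a free endpoint (Cesari 1983).

**Lemma 1.** *There is an optimal control $u^{\mathsf B}$, with path $n_t$ and final sales $N:=n_T<m$. There is an absolutely continuous $v_t$ such that*
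$$\dot v_t=-\xi'(n_t)H(v_t),\qquad v_T=0,$$
*and $u_t^{\mathsf B}$ attains $H(v_t)$ for almost every $t$. Moreover, $\xi(n_t)H(v_t)=h:=\phi^\#\xi(N)$ for all $t$.*

We call $u^{\mathsf B}$ the *Bass calendar* and denote it by $\pi^{\mathsf B}$. The substitution $F=n/m$ removes $m$ from the deterministic problem. Hence neither $\pi^{\mathsf B}$ nor the revenue per potential customer $\bar V:=V/m$ depends on $m$.

**Example 1.** Let $x(r)=e^{-r}$, with a floor that does not bind, and let $A(F)=(1-F)(p+qF)$. The Bass calendar is $r_t=1+\ln\big[A(Ft/T)/A(F)\big]$, where $F\in(0,1)$ solves $TA(F)=eF$ (see Agrawal et al. 2021).

The next result is an exact stochastic form of Arrow's sufficiency argument in optimal control. Let $g(n):=\xi(n)-n\xi'(n)=mp+qn^2/m$.

**Proposition 1.** *We have $V=\int_0^TH(v_t)g(n_t)\,dt$. For every policy $\pi$,*
$$V-R(\pi)=\mathbb E\int_0^T\Big\{\xi(D_t)\big[H(v_t)-\phi(u_t)-v_tu_t\big]+\frac qmH(v_t)(D_t-n_t)^2\Big\}dt.\tag{3.1}$$
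*In particular, $R^*\le V$.*

The first term in (3.1) is the cost of leaving the Bass calendar. The second is the cost of leaving the Bass sales curve. All proofs are in the electronic companion.

## 4. Pricing without sales information

### 4.1. Dispersion of adoptions

Word of mouth amplifies early luck, so a Gronwall argument gives error bounds that grow exponentially with cumulative effort. The next lemma avoids this growth.

**Lemma 2.** *Fix any calendar. Let $M_t=\mathbb ED_t$, and let $n_t$ be the deterministic path under the same calendar. Then $M_t\le n_t$, and*
$$\operatorname{Var}D_t\le M_t+\frac{M_t^2}{a},\qquad \mathbb E(D_t-n_t)^2\le n_t+\frac{n_t^2}{a}.$$

The right-hand sides are negative binomial variances. They would be exact in a market that never saturates.

### 4.2. Regret of price calendars

Lemma 2 bounds $\frac qm\mathbb E(D_t-n_t)^2$ by $g(n_t)/a$. The same function $g$ appears in the formula for $V$, which leads to our first main result.

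**Theorem 1.** *Under Assumption 1, for all $p,q,m$ and $T$:*

*(i) The Bass calendar satisfies $R^*-R(\pi^{\mathsf B})\le V-R(\pi^{\mathsf B})\le\dfrac qp\,\bar V$.*

*(ii) Some calendar earns at least $\dfrac{mp}{mp+q}\,V$. Hence $R^{\mathsf C}\ge\dfrac{mp}{mp+q}\,R^*$.*

The calendar in (ii) raises prices so that expected sales are exactly $mp/(mp+q)$ times the optimal deterministic sales. The proof does not use the constancy of $h$. The theorem therefore also holds when $\phi$ depends continuously on time, which covers discounting and time-varying unit costs.

Part (i) shows that a seller who knows $p$ and $q$, but nothing about $m$, has bounded regret without learning. It also gives the following comparison.

**Corollary 1.** *Fix $p,q,x$ and $T$. The Bass calendar in a market of size $m+\lceil q/p\rceil$ earns at least as much as every policy in a market of size $m$.*

For the average estimates $p=0.03$ and $q=0.38$ of Sultan et al. (1990), thirteen additional customers suffice. When $mp/q$ is small the guarantee is weak, but then only the first few sales need to be observed.

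**Corollary 2.** *Suppose prices are nonnegative, and let $1\le k<m$. Consider policies that commit to a calendar at the $k$th sale. The supremum of their revenues is at least $\frac{a+k}{a+k+1}R^*\ge\frac k{k+1}R^*$.*

### 4.3. Tightness of the guarantee

**Theorem 2.** *For every $a>0$, the infimum of $R^{\mathsf C}/R^*$ over instances with $mp/q=a$ equals $a/(a+1)$. This remains true if we require $x(r)=e^{-r}$, and also if we replace $R^*$ by $R^{\mathsf L}$.*

The hard instances have very few innovators and a horizon that is barely long enough to repay the subsidies to early adopters. They also show that $q/p$ in Corollary 1 cannot be replaced by $\theta q/p$ for any constant $\theta<1$.

## 5. Pricing without time information

In this section we fix $0<p<q$, so that adoption has an interior peak. Write
$$\xi(n)=\xi^*\Big[1-\gamma\Big(\frac{n-n^*}{m}\Big)^2\Big],\quad n^*=\frac{m(q-p)}{2q},\quad \xi^*=\frac{m(p+q)^2}{4q},\quad\gamma=\frac{4q^2}{(p+q)^2}.$$
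Define
$$\eta:=\Big(\frac{3q\ln m}{2(p+q)m}\Big)^{2/5},\qquad b:=m\Big(\frac{3\ln m}{4\gamma^2m}\Big)^{1/5}.$$
These satisfy
$$\eta=\gamma b^2/m^2,\qquad \eta^2b=\tfrac34\ln m.\tag{5.1}$$

**Theorem 3.** *Fix $0<p<q$. As $m\to\infty$,*
$$\sup_{x,\,T}\Big(1-\frac{R^{\mathsf L}}{R^*}\Big)=(1+o(1))\Big(\frac{3q\ln m}{2(p+q)m}\Big)^{2/5},$$
*where the supremum is over all $T>0$ and all $x$ satisfying Assumption 1.*

The theorem follows from Propositions 2 and 3 below, together with $R^*\le V$.

### 5.1. Regret of price ladders

**Proposition 2.** *Uniformly in $x$ and $T$, we have $R^{\mathsf L}\ge\big(1-(1+o(1))\eta\big)V$.*

The deterministic plan may spend most of the horizon on a few customers near the peak. A ladder that copies this plan would then have a very uncertain duration. We spread the waiting time over about $2b$ customers. We also shrink the plan by about a fraction $\eta$, which leaves a time buffer. A separate construction handles plans that end before or near the peak.

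### 5.2. A fundamental limit

The lower bound uses the fact that a sum of exponential waiting times has a right tail that is essentially no lighter than Gaussian, whatever the weights.

**Lemma 3.** *Let $S=\sum_j\tau_jE_j$ be a finite sum with $\tau_j>0$, and let $\sigma^2=\sum_j\tau_j^2$. For every $t\ge0$,*
$$\mathbb P(S\ge\mathbb ES+t\sigma)\ge\tfrac14e^{-t^2/2-3t}.$$

**Proposition 3.** *Let $T=1$. For each large $m$ there is a curve of the form $x(r)=(r-\kappa)^{-1/(1-\omega)}$, with positive prices and satisfying Assumption 1, for which $R^{\mathsf L}\le\big(1-(1-o(1))\eta\big)R^*$.*

In these instances, a near-optimal policy moves quickly to the adoption peak and stays there at a high price. It clears the rest of the market just before the deadline.

### 5.3. Discussion of why time is worth more than sales

A calendar makes errors in cumulative sales. Since $\xi$ is smooth, (3.1) charges only for the square of these errors, which gives a relative loss of order $1/m$.

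A ladder makes errors in timing, and the deadline can make their cost first-order. The ladder must use its own sales as a timer. A timer made of $w$ sales near the peak lowers the adoption rate by a fraction of order $(w/m)^2$. It also needs a safety buffer of order $\sqrt{(\ln m)/w}$. This is the bias–variance trade-off of kernel smoothing, and the best allocation of waiting time turns out to be the kernel of Epanechnikov (1969).

Theorem 3 is a worst-case statement. Its hard demand curves are heavy-tailed and depend on $m$, and Theorem 2 shows that ladders can beat calendars when $p$ is of order $1/m$. The theorem also does not apply to the policy MBP-MLE-Limited of Zhang et al. (2022), which consults the clock whenever a sales threshold is reached.

## 6. Conclusion

The two state variables of Markovian Bass pricing have very different worst-case values. With known parameters, the sales count is worth at most $q/p$ potential customers. The clock can be worth order $m^{3/5}(\ln m)^{2/5}$ of them. Hence, when $mp/q$ is large, any substantial gain from sales data in this model must come from learning. We have not determined the worst-case loss of ladders when $q\le p$, or within narrower classes of demand curves.

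# Electronic companion

## EC.1. Proofs for Sections 3 and 4

We use two identities that follow by expanding (2.1):
$$\xi(d)-\xi'(n)d=g(n)-\frac qm(d-n)^2,\tag{A.1}$$
$$\xi(cn)=c\,\xi(n)+(1-c)g_c(n),\qquad g_c(n):=mp+cqn^2/m.\tag{A.2}$$

### EC.1.1. Proof of Proposition 1

Since $v_T=0$ and $D_0=0$, integration by parts gives
$$0=\mathbb E\int_0^T\{\dot v_tD_t+v_t\xi(D_t)u_t\}\,dt.$$
Adding this to $R(\pi)$ and using the equation for $\dot v$,
$$R(\pi)=\mathbb E\int_0^T\Big\{H(v_t)\big[\xi(D_t)-\xi'(n_t)D_t\big]-\xi(D_t)\big[H(v_t)-\phi(u_t)-v_tu_t\big]\Big\}dt.$$
The same calculation with $(n_t,u_t^{\mathsf B})$ in place of $(D_t,u_t)$ gives $V=\int_0^TH(v_t)g(n_t)\,dt$. Now (A.1) gives (3.1), and both terms in (3.1) are nonnegative. ∎

### EC.1.2. Proof of Lemma 2

Change time to $s=\frac qm\int_0^tu_{t'}\,dt'$, and put $L=a+m$. Then $Y=a+D$ starts at $a$ and jumps by one at rate $Y(L-Y)$. The path $y=a+n$ solves $y'=y(L-y)$.

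For $k\ge1$, define
$$Y^{[k]}=Y(Y+1)\cdots(Y+k-1),\qquad \mu_k=\mathbb EY^{[k]},\qquad \bar y_k=\mathbb E[Y^{[k]}Y]/\mu_k.$$
A jump increases $Y^{[k]}$ by $kY^{[k]}/Y$, so
$$(\ln\mu_k)'=k(L-\bar y_k).\tag{A.3}$$
Since $\bar y_1\ge\mu_1$, we have $\mu_1'\le\mu_1(L-\mu_1)$. Comparison of differential equations gives $\mu_1\le y$, that is, $M\le n$.

The ratio $Y^{[k]}/Y$ is nondecreasing in $Y$. Chebyshev's association inequality, applied under the size-biased law of $Y$, therefore gives $\bar y_k\ge\bar y_1$. By (A.3), $\mu_k/\mu_1^k$ is nonincreasing, so
$$\mu_k\le\frac{a(a+1)\cdots(a+k-1)}{a^k}\,\mu_1^k.\tag{A.4}$$
Taking $k=2$ gives
$$\operatorname{Var}Y=\mu_2-\mu_1-\mu_1^2\le\mu_1^2/a-\mu_1=M+M^2/a.$$

Finally, let $Z=Y/y$. Between jumps, $Z'=-Z(L-y)$, and each jump has size $1/y$. Hence
$$\begin{aligned}
\frac d{ds}\mathbb E(Z-1)^2&=\mathbb E\Big[-2Z(Z-1)(L-y)+Y(L-Y)\Big(\frac{2(Z-1)}y+\frac1{y^2}\Big)\Big]\\
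&=-2y\,\mathbb E\big[Z(Z-1)^2\big]+\frac{\mu_1'}{y^2}\ \le\ \frac{\mu_1'}{\mu_1^2}.
\end{aligned}$$
Integrating gives $\mathbb E(Z-1)^2\le1/a-1/\mu_1\le1/a-1/y$. Multiplying by $y^2$ gives $\mathbb E(D-n)^2\le n+n^2/a$. ∎

### EC.1.3. Proofs of Theorem 1 and its corollaries

*Part (i).* Under $\pi^{\mathsf B}$, the first term in (3.1) vanishes. By Lemma 2 and $n_t\le m$,
$$\frac qm\,\mathbb E(D_t-n_t)^2\le\frac qm\Big(m+\frac{n_t^2}a\Big)=\frac{g(n_t)}a .$$
Thus $V-R(\pi^{\mathsf B})\le V/a=(q/p)\bar V$.

*Part (ii).* Under a calendar, the law of $D_t$ depends only on the cumulative effort $X=\int_0^tu_{t'}\,dt'$. Its mean $M(X)$ increases from $0$ to $m$, with $M'(X)=\mathbb E\xi(D_t)>0$. Define $\bar\xi$ on $[0,m)$ by $\bar\xi(M(X))=M'(X)$. Every calendar then satisfies $\dot M_t=\bar\xi(M_t)u_t$ and earns at the expected rate $\bar\xi(M_t)\phi(u_t)$.

Let $c=a/(a+1)$, so that $1-c=c/a$. We have $\mathbb E\xi(D)=\xi(\mathbb ED)-\frac qm\operatorname{Var}D$. Lemma 2 and (A.2) give, for $0\le n<m$,
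$$\bar\xi(cn)\ge c\,\xi(n)+\frac qm\Big(cm+\frac{c^2n^2}a\Big)-\frac qm\Big(cn+\frac{c^2n^2}a\Big)\ge c\,\xi(n).$$
Choose the calendar with cumulative effort $M^{-1}(cn_t)$. Its effort is $u_t=c\,\xi(n_t)u_t^{\mathsf B}/\bar\xi(cn_t)\le u_t^{\mathsf B}$, so it is feasible. Since $\phi$ is concave with $\phi(0)=0$,
$$\bar\xi(cn_t)\phi(u_t)\ge c\,\xi(n_t)\phi(u_t^{\mathsf B}).$$
Integration shows that this calendar earns at least $cV$.

*Corollary 1.* By part (i), in a market of size $m'\ge m+q/p$ the Bass calendar earns at least $(m'-q/p)\bar V\ge m\bar V$. By Proposition 1, no policy earns more than $m\bar V$ in a market of size $m$.

*Corollary 2.* After $k$ sales, the remaining process is a Markovian Bass model with parameters $\big(p+qk/m,\ q(m-k)/m,\ m-k\big)$. Its value of $a$ is $a+k$.

Follow any policy until the $k$th sale, and then use the calendar from part (ii) for the remaining time. To make this choice measurable, round the remaining time down to a grid. Revenue rates are bounded, so a fine grid costs arbitrarily little. The revenue up to the $k$th sale is unchanged and nonnegative. Apart from the rounding, the later revenue is at least $(a+k)/(a+k+1)$ times that of the best continuation. ∎

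### EC.1.4. Proof of Theorem 2

By Theorem 1(ii) and $R^{\mathsf L}\le R^*$, it suffices to find instances where $R^{\mathsf C}/R^{\mathsf L}$ approaches $a/(a+1)$. Take
$$q=1,\quad p=a/m,\quad T=e^{1+\varepsilon},\quad \phi(u)=-u\ln u,\quad \bar u=m^2.$$
Constants in this proof may depend on $a$. We let $m\to\infty$ and then $\varepsilon\to0$.

**A good ladder.** Let $\lambda=\varepsilon m/T$, and use effort $\lambda/\xi(j)$ in state $j<m$. This is feasible for large $m$ because $\xi(j)\ge\min\{a,1/2\}$. Sales form a Poisson process of rate $\lambda$, stopped at $m$, so $\mathbb E|D_T-\varepsilon m|\le\sqrt m$. Each price $\ln(\xi(j)/\lambda)$ is $\mathcal O(\ln m)$ in absolute value. Therefore
$$R^{\mathsf L}\ge m\int_0^\varepsilon\ln\frac{e^{1+\varepsilon}y(1-y)}{\varepsilon}\,dy-o(m)=\big(1-\mathcal O(\varepsilon)\big)\frac{m\varepsilon^2}2-o(m).\tag{A.5}$$

**Any calendar.** Its revenue is $\int_0^T\dot M_t\ln\big(\bar\xi(M_t)/\dot M_t\big)dt$. Jensen's inequality for $y\ln y$ bounds this by $\int_0^{M_T}\ln\big(T\bar\xi(n)/M_T\big)dn$. Suppose that, for some $\beta>0$,
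$$\bar\xi(n)\le(a+n)\exp\Big(\frac{a+1-\beta n}m\Big)\quad\text{for }0\le n\le M_T.\tag{A.6}$$
Since $\int_0^{M_T}\ln\big((a+n)/M_T\big)dn=-M_T+\mathcal O(\ln m)$, the revenue is then at most
$$\varepsilon M_T-\frac{\beta M_T^2}{2m}+\mathcal O(\ln m)\le\frac{m\varepsilon^2}{2\beta}+\mathcal O(\ln m).\tag{A.7}$$
Because $\bar\xi\le\xi$, condition (A.6) always holds with $\beta=1$. So a calendar with $M_T\ge2\varepsilon m$ earns at most $\mathcal O(\ln m)$.

Now suppose $M_T<2\varepsilon m$. In the notation of Section EC.1.2, let $Q=\mu_2/\mu_1^2$, which starts at $1+1/a$. By (A.3), (A.4) and $\mu_2\ge\mu_1^2$,
$$(\ln Q)'\ge-2\bar y_2\ge-2\mu_3/\mu_2\ge-C\mu_1.$$
For small $\varepsilon$ and large $m$, we also have
$$\mu_1'\ge\mu_1\big(L-(1+1/a)\mu_1\big)\ge m\mu_1/2.$$
Hence $(\ln Q)'\ge-2C\mu_1'/m$, and $Q\ge\beta:=(1+1/a)e^{-4C\varepsilon}$ throughout the horizon. With $\mu_1=a+n$,
$$\bar\xi(n)=\frac{\mu_1(L+1-Q\mu_1)}m\le(a+n)\Big(1+\frac{a+1-\beta n}m\Big).$$
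Thus (A.6) holds with this $\beta$, and (A.7) gives
$$R^{\mathsf C}\le\big(1+\mathcal O(\varepsilon)\big)\frac a{a+1}\cdot\frac{m\varepsilon^2}2+\mathcal O(\ln m).\tag{A.8}$$
Comparing (A.8) with (A.5) proves the theorem. ∎

For the remark after Theorem 2, note that adding $\theta q/p$ customers multiplies $m$ by $(a+\theta)/a$ and replaces $a$ by $a+\theta$. The ratio of (A.8) in the larger market to (A.5) in the smaller one then tends to $(a+\theta)^2/\big(a(a+\theta+1)\big)$. This is below one when $\theta<1$ and $a$ is large.

## EC.2. Proofs for Section 5

Under a ladder with efforts $u_j$, let $\tau_j=1/(\xi(j)u_j)$. We let the ladder run past $T$, so that the $k$th sale occurs at time $S_k=\sum_{j<k}\tau_jE_j$. If $\tau_j<\infty$, the expected time spent in state $j$ before $T$ is $\tau_j\,\mathbb P(D_T>j)$.

### EC.2.1. Proof of Proposition 2

Fix $\varepsilon\in(0,1)$ and take $m$ large. The constants $C$ depend only on $p,q,\varepsilon$. All $o(1)$ terms are uniform in $x$ and $T$.

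**Step 1: The optimal plan as a function of sales.** For $z\ge1/\bar u$, let $\rho(z):=z\phi(1/z)$ be the price at effort $1/z$. This function is continuous, concave and nondecreasing, and $\rho(z)/z\to0$ as $z\to\infty$.

Since $H(v_t)=h/\xi(n_t)>0$, we have $u_t^{\mathsf B}>0$ almost everywhere. So we may use $n$ as the variable. Let $z(n)$ be the value of $1/u^{\mathsf B}$ when sales equal $n$. Dividing the maximum condition of Lemma 1 by $u$ shows that $z(n)$ attains
$$\psi(n):=\max_z\{\rho(z)-hz/\xi(n)\},$$
and that $\psi(n_t)=-v_t$. We redefine $z$ on a null set so that it is a maximizer for every $n\in[0,N]$. Then
$$T=\int_0^N\frac{z(n)}{\xi(n)}\,dn,\qquad V=\int_0^N\rho(z(n))\,dn=hT+\int_0^N\psi(n)\,dn.$$

We record five facts.

(a) If $\xi(n)>\xi(n')$, every maximizer at $n$ is at least every maximizer at $n'$. This follows by adding the two optimality inequalities. So $z$ is nondecreasing before $n^*$ and nonincreasing after it.

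(b) We have $\psi(N)=0$, attained at any $z^\#$ with $\phi(1/z^\#)=\phi^\#$. Hence $\psi(n)$ has the sign of $\xi(n)-\xi(N)$.

(c) Proposition 1 gives $V=h\int_0^Tg(n_t)/\xi(n_t)\,dt$. Since $g\ge mp$ and $\xi\le\xi^*$, we get $hT\le CV$.

(d) For all $n\in[0,N]$, we have $\rho(z(n))\ge-CV/m$. Indeed, $\rho(z(n))\ge\psi(n)\ge\min\{\psi(0),0\}$. If $\psi(0)<0$, then $\xi\ge mp$ on $[0,N]$ by (b). In that case $v_0\le(p+q)hT/(mp)$, because $|\xi'|\le p+q$.

(e) By (2.1), $\xi(n)\le(1+1/a)\xi(j)$ for integers $0\le j<m$ and $n\in[j,j+1]$.

**Step 2: The case $N\le n^*+(1+\varepsilon)b$.** Here $\xi\ge mp$ on $[0,N]$. Define
$$N_0=\min\{N,2n^*-N\},\quad W=[N_0,N],\quad \ell=|W|,\quad T_W=\int_W\frac z\xi\,dn,\quad \Psi=\int_W\psi\,dn.$$
By (b), $\psi\le0$ before $N_0$ and $\psi\ge0$ on $W$.

If $\ell=0$, put $\bar z=z^\#$ and $\delta=\alpha=0$. If $\ell>0$, let $\bar z$ be the average of $z$ over $W$, and put
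$$\delta=1-\frac{\xi(N)}{\xi^*}=\frac{\gamma\ell^2}{4m^2}\le(1+\varepsilon)^2\eta,\qquad \alpha=h\delta-\frac{(1-\delta)\Psi}{T_W}.$$
In both cases, (a) gives $z(n)\le\bar z$ for $n<N_0$. We claim that
$$0\le\alpha\le h\delta,\qquad \Psi+\alpha T_W\le\frac{\delta}{1-\delta}\,hT_W,\qquad \xi(N)\phi(1/\bar z)\ge h-\alpha.\tag{B.1}$$

This is immediate if $\ell=0$. Otherwise, $\phi\le h/\xi(N)$ gives
$$\psi(n)\le\frac{hz(n)}{\xi(n)}\Big(\frac{\xi(n)}{\xi(N)}-1\Big).$$
So $0\le\Psi\le hT_W\delta/(1-\delta)$, which yields the first two claims. Jensen's inequality gives $\ell\rho(\bar z)\ge hT_W+\Psi$. Dividing by $\ell\bar z\le\xi^*T_W$ yields the third.

Let $k=\lfloor N_0\rfloor$. Use the ladder with efforts $1/z_j$, where
$$z_j=\int_j^{j+1}z(n)\,dn\ \ (j<k),\qquad z_j=\bar z\ \ (j\ge k).$$
Its revenue rate in state $j$ is $w_j=\xi(j)\phi(1/z_j)$. Its revenue is $R=hT+\mathbb E\int_0^T(w_{D_t}-h)\,dt$.

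A state $j<k$ contributes $\mathbb P(D_T>j)\,(\rho(z_j)-h\tau_j)$ to this expectation. By Jensen's inequality and (e),
$$\rho(z_j)-h\tau_j\ge\int_j^{j+1}\Big(\psi-\frac{hz}{a\xi}\Big)dn.$$
The right side is nonpositive. So these states together contribute at least $\int_0^{N_0}\psi\,dn-hT/a$.

For $j\ge k$, we have $\xi(j)\ge\xi(N)-(p+q)\big(1+(j-N)^+\big)$. Also $0<\phi(1/\bar z)\le h/(mp)$. By (B.1),
$$w_j-h\ge-\alpha-Ch\big(1+(j-N)^+\big)/m.$$
Let $\Delta=(T-T_W-S_k)^+$. The time spent in states $j\ge k$ is at most $T_W+\Delta$. Hence
$$V-R\le\Psi+\alpha T_W+\alpha\,\mathbb E\Delta+\frac{ChT}m\big(1+\mathbb E(D_T-N)^+\big).\tag{B.2}$$

Since $\xi$ increases on $[0,N_0]$,
$$\mathbb ES_k\ge\int_0^k\frac z\xi\,dn\ge T-T_W-\frac{\bar z}{mp}.$$
Also $\operatorname{Var}S_k\le m\bar z^2/(mp)^2$. Thus $\mathbb E\Delta\le C\bar z/\sqrt m$. If $\ell>0$, then $\delta\bar z\le\delta\xi^*T/\ell\le CT$. So in both cases $\alpha\,\mathbb E\Delta\le ChT/\sqrt m$.

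Given $S_k$, the count $(D_T-k)^+$ is stochastically dominated by a Poisson variable with mean $\nu=\xi^*(T_W+\Delta)/\bar z$. Because $b\eta=o(\sqrt m)$,
$$\xi^*T_W/\bar z\le\ell/(1-\delta)\le\ell+\sqrt m.$$
As $k+\ell\le N$, it follows that
$$\mathbb E(D_T-N)^+\le\mathbb E(\nu-\ell)^++\sqrt{\mathbb E\nu}\le C\sqrt m.$$

Finally, if $\ell>0$ then $g/\xi=1+o(1)$ on $W$, since $g(n^*)=\xi^*$. So (c) gives $hT_W\le(1+o(1))V$. Substituting these bounds and (B.1) into (B.2),
$$V-R\le(1+o(1))\,\delta V+CV/\sqrt m\le\big((1+\varepsilon)^2+o(1)\big)\eta V.$$

**Step 3: The ladder when $N>n^*+(1+\varepsilon)b$.** Let $k=\lfloor(1-(1+\varepsilon)\eta)N\rfloor$ and $c=k/N$. Then $1-c=(1+\varepsilon+o(1))\eta$. Also $k>n^*+b$, because $\eta m=o(b)$.

Let $K_j$ be probability weights on the integers, proportional to $\big(1-(j-n^*)^2/b^2\big)^+$. They are supported in $\{0,\dots,k-1\}$. Riemann sums give
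$$\max_jK_j\le\frac{3+\mathcal O(1/b)}{4b},\quad \sum_jK_j(j-n^*)^2=(1+o(1))\frac{b^2}5,\quad \sum_jK_j^2=(1+o(1))\frac3{5b}.\tag{B.3}$$

For $s\ge0$, define the *layer* $J_s=\{n\in[0,N]:z(n)>s\}$. By (a), each nonempty layer is an interval containing $n^*$. For $0\le j<k$, set
$$f_s(j)=\begin{cases}c|J_s|K_j,&|J_s|\le4b/3,\\ \big|cJ_s\cap[j,j+1]\big|,&|J_s|>4b/3.\end{cases}$$
Then $\sum_jf_s(j)=c|J_s|$. Also $0\le f_s(j)\le1$, by (B.3) and $1/b=o(\eta)$.

Let $z_j=\int_0^\infty f_s(j)\,ds$. Our ladder uses effort $1/z_j$ in states $j<k$ and then suspends sales.

Let $z_-=\inf_nz(n)$. For $s<z_-$ we have $J_s=[0,N]$ and $f_s\equiv1$. So $z_j\ge z_-$, and the ladder is feasible. Since $\rho'$ is nonincreasing and $0\le f_s\le1$,
$$\rho(z_j)\ge\rho(z_-)+\int_{z_-}^\infty\rho'(s)f_s(j)\,ds.$$
Summing over $j$,
$$\sum_{j<k}\rho(z_j)\ge cN\rho(z_-)+c\int_{z_-}^\infty\rho'(s)|J_s|\,ds=cV.$$
The realized revenue is therefore at least $cV$ if $S_k\le T$. By (d), it is at least $-CV$ otherwise. Hence
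$$R^{\mathsf L}\ge cV-CV\,\mathbb P(S_k>T).\tag{B.4}$$

**Step 4: The ladder finishes on time.** Write $S_k=\int X_s\,ds$ and $T=\int T_s\,ds$, where
$$X_s=\sum_{j<k}\frac{f_s(j)}{\xi(j)}E_j,\qquad T_s=\int_{J_s}\frac{dn}{\xi(n)}\ge\frac{|J_s|}{\xi^*}.$$
We ignore layers of length zero. Call a layer *narrow* if $|J_s|\le m^{9/10}$, and *wide* otherwise. Define
$$G_s(\lambda)=\ln\mathbb E\exp\big(\lambda(X_s/T_s-1)\big),\qquad \Lambda=(\ln m)/\eta.$$
By (5.1), $\Lambda^2/b=\frac43\ln m$ and $\Lambda/b=o(1)$. We will show that, uniformly in $s$,
$$G_s(\Lambda)\le-\big(\tfrac25+\varepsilon-o(1)\big)\ln m\ \text{ (narrow)},\qquad G_s(\Lambda\ln m)\le-\ln m\ \text{ (wide)}.\tag{B.5}$$
We repeatedly use $\ln\mathbb Ee^{yE_j}=y+(\frac12+o(1))y^2$ for $y=o(1)$.

*Layers with $|J_s|\le4b/3$.* Here $X_s/T_s\le c\sum_jK_j\big(\xi^*/\xi(j)\big)E_j$. On the support of $K$,
$$\xi^*/\xi(j)=1+(1+o(1))\,\eta\,(j-n^*)^2/b^2.$$
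By (B.3),
$$G_s(\Lambda)\le\Lambda\Big(-(1+\varepsilon)\eta+\frac\eta5\Big)+\frac{3\Lambda^2}{10b}+o(\ln m)=-\Big(\frac25+\varepsilon-o(1)\Big)\ln m.$$

*Other layers.* Let $\lambda=\Lambda$ for a narrow layer and $\lambda=\Lambda\ln m$ for a wide layer. Put $\theta=\lambda/T_s$. We first check that $\theta/\xi(j)=o(1)$ on the support of $f_s$.

- For a narrow layer, $\xi(j)=(1-o(1))\xi^*$ there. So $\theta/\xi(j)\le C\Lambda/b$.
- For a wide layer, $\theta=\mathcal O(m^{1/2}\ln^2m)=o(\eta m)$. By (e) and (A.2), $\xi(j)\ge(1-c)mp/(1+1/a)$ there.

Using (e) and $f_s^2\le f_s$,
$$\ln\mathbb Ee^{\theta X_s}\le\Big(1+\frac1a\Big)\theta\int_{J_s}\frac{c\,dn}{\xi(cn)}+\Big(\frac12+o(1)\Big)\theta^2\int_{J_s}\frac{c\,dn}{\xi(cn)^2}.$$
By (A.2),
$$\frac c{\xi(cn)}=\frac1{\xi(n)}-\frac{(1-c)g_c(n)}{\xi(n)\xi(cn)}\le\frac1{\xi(n)}.$$
Therefore
$$G_s(\lambda)\le\frac\lambda a-\theta\int_{J_s}\frac{(1-c)g_c(n)-(\frac12+o(1))\theta}{\xi(n)\xi(cn)}\,dn,\tag{B.6}$$
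where $\lambda/a=o(1)$.

On a narrow layer, $\xi(n)$, $\xi(cn)$ and $g_c(n)$ all equal $(1+o(1))\xi^*$. Since $|J_s|>4b/3$, (B.6) gives
$$G_s(\Lambda)\le-(1+\varepsilon)\ln m+\frac{\Lambda^2}{2|J_s|}+o(\ln m)\le-\Big(\frac12+\varepsilon-o(1)\Big)\ln m.$$
On a wide layer, the numerator in (B.6) is at least $\eta mp/2$. So
$$G_s(\Lambda\ln m)\le o(1)-\frac{mp}{2\xi^*}\ln^2m.$$
This proves (B.5).

Now let $I$ be the set of narrow levels $s$ or the set of wide levels, with the corresponding $\lambda$. We skip $I$ if it has measure zero. Markov's inequality, followed by Jensen's inequality with weights proportional to $T_s$, gives
$$\mathbb P\Big(\int_IX_s\,ds>\int_IT_s\,ds\Big)\le\sup_{s\in I}e^{G_s(\lambda)}.$$
Hence $\mathbb P(S_k>T)\le m^{-2/5-\varepsilon+o(1)}+1/m=o(\eta)$. By (B.4),
$$R^{\mathsf L}\ge\big(1-(1+\varepsilon+o(1))\eta\big)V.$$
Since $\varepsilon$ is arbitrary, this and Step 2 prove the proposition. ∎

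### EC.2.2. Proof of Lemma 3

A real random variable with a log-concave density is at least its mean with probability at least $1/e$ (Lovász and Vempala 2007, Lemma 5.4). Sums of independent exponentials have log-concave densities. This settles the case $t=0$.

For $t>0$, let $\delta_j=t\tau_j/\sigma$. Let $\mathbb P'$ make the $E_j$ independent exponentials with means $1+\delta_j$. Under $\mathbb P'$, the mean of $S$ is $\mathbb ES+t\sigma$. So the event in the lemma has $\mathbb P'$-probability at least $1/e$.

Under $\mathbb P'$, the log-likelihood ratio
$$\ln\frac{d\mathbb P'}{d\mathbb P}=\sum_j\Big(\frac{\delta_jE_j}{1+\delta_j}-\ln(1+\delta_j)\Big)$$
has mean at most $\sum_j\delta_j^2/2=t^2/2$ and variance $t^2$. By Chebyshev's inequality, it exceeds $t^2/2+3t$ with probability at most $1/9$. The event therefore has $\mathbb P$-probability at least $(1/e-1/9)\,e^{-t^2/2-3t}$. Finally, $1/e-1/9>1/4$. ∎

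### EC.2.3. Proof of Proposition 3

**The instance.** Let $\kappa=1/\ln m$. For $\omega\in(0,1)$, take $\phi(u)=u^\omega+\kappa u$ on $[0,1/\omega]$. This is the curve in the statement, and every policy satisfies
$$R(\pi)=\mathbb E\int_0^1\xi(D_t)u_t^\omega\,dt+\kappa\,\mathbb ED_1.$$

Fix a large $m$, and let $j^*$ be an integer nearest to $n^*$. Consider the policy that uses effort $\omega$ when $D_{t-}\ge j^*$ and $t<1-\sqrt\omega$, and effort $1/\omega$ otherwise. As $\omega\to0$, the expected time it spends in state $j^*$ at effort $\omega$ tends to one. Also $\mathbb ED_1\to m$ and $\omega^\omega\to1$. Since $\xi^*-\xi(j^*)\le q/(4m)$, for small enough $\omega$ we have
$$R^*\ge\xi^*+\kappa m-1.$$

For a ladder, define
$$\mathcal L=\mathbb E\int_0^1\Big(1-\frac{\xi(D_t)}{\xi^*}\Big)dt+\frac\kappa{\xi^*}\,\mathbb E(m-D_1).$$
We have $u^\omega\le\omega^{-\omega}$, which tends to one. So for small enough $\omega$, every ladder earns at most $\xi^*(1-\mathcal L)+\kappa m+1$.

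Since $\kappa m=o(\xi^*)$ and $1/\xi^*=o(\eta)$, it remains to prove that $\mathcal L\ge(1-o(1))\eta$. We do so uniformly over all ladders with efforts in $[0,\infty)$.

**The ladder needs a time buffer.** We may assume $\mathcal L\le\eta$. Let $k=m-\lceil m/\ln m\rceil$ and $S=S_k$. If $S>1$, then $m-D_1\ge m/\ln m$. The second term of $\mathcal L$ therefore gives
$$\mathbb P(S>1)\le C\eta\ln^2m=m^{-2/5+o(1)}.\tag{B.7}$$
In particular, $\tau_j<\infty$ for all $j<k$.

Put $d=1-\sum_{j<k}\tau_j$ and $\sigma^2=\sum_{j<k}\tau_j^2$. Apply Lemma 3 with $t=d^+/\sigma$ and compare with (B.7). This gives $d>0$ and
$$d\ge(1-o(1))\,\sigma\sqrt{\tfrac45\ln m}.\tag{B.8}$$

**The cost of the timer and the buffer.** Let $y_j=(j-n^*)/b$, so that $1-\xi(j)/\xi^*=\eta y_j^2$. By (B.7), the expected time in each state $j<k$ is at least $(1-o(1))\tau_j$. The expected time in states $j\ge k$ is $\mathbb E(1-S)^+\ge d$, and in those states $\xi(j)=o(\xi^*)$. Hence
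$$\mathcal L\ge(1-o(1))\Big(\eta\sum_{j<k}\tau_jy_j^2+d\Big).\tag{B.9}$$

By the Cauchy–Schwarz inequality and $\int_{-1}^1(1-y^2)^2dy=16/15$,
$$1-d-\sum_{j<k}\tau_jy_j^2\le\sum_{j<k}\tau_j(1-y_j^2)^+\le(1+o(1))\,\sigma\sqrt{16b/15}.$$
By (5.1), $\eta\sqrt{16b/15}=\sqrt{\frac45\ln m}$. Multiplying the last display by $\eta$ and using (B.8), we obtain
$$\eta\le\eta\sum_{j<k}\tau_jy_j^2+(1+o(1))\,d.$$
Together with (B.9), this gives $\mathcal L\ge(1-o(1))\eta$. ∎
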